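\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mdet}{\mathcal{D}}
\newcommand{\parag}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{On a Pythagorean Identity for the Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Straszak and Vishnoi proved that the Physarum dynamics solves linear programs with positive costs from any positive starting point, feasible or not: the trajectory exists for all time, its cost converges exponentially fast, and it has an optimal limit. We derive all three statements, in about a page, from one Pythagorean identity for the relative entropy. The proof needs no estimate on the electrical potentials. It also identifies the limit and shows that the trajectory itself converges exponentially fast. Two short supplements recover their bound for the discretized dynamics and determine the worst-case exponent up to a factor of three. The latter corrects an explicit constant in their paper.
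\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Some natural systems solve optimization problems by purely local adaptation. A well-known example is the slime mold \emph{Physarum polycephalum}, which finds shortest paths in a maze \cite{NYT00}. A differential equation modeling it \cite{TKN07} was later adapted to transshipment problems \cite{IJNT11} and to linear programs \cite{JZ12}. Straszak and Vishnoi \cite{SV16} proved that the resulting dynamics is correct in full generality. The start may be infeasible, the feasible region may be unbounded or contain no strictly positive point, and the optimum need not be unique.

Their analysis answers three questions by three separate arguments: (a) does the trajectory exist for all time, (b) how fast does its cost converge, and (c) does it have a limit? Much of the work goes into controlling the inverse of a matrix that can degenerate along the trajectory. In this paper we answer all three with one identity in which that matrix does not appear.

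\parag{The Physarum Dynamics for Linear Programming.}
Throughout, $A\in\Z^{m\times n}$ has rank $m\geq1$, $b\in\Z^m$, $c\in\Z^n_{>0}$, and the program
\begin{equation}\label{lp}
\min\; c^\top x\qquad\text{s.t.}\quad Ax=b,\quad x\geq 0
\end{equation}
is feasible. Since $c>0$, its optimal solutions form a nonempty compact set. We write $\opt$ for their cost. To a point $x$ of $\Omega=\R^n_{>0}$ associate
\[
W=\mathrm{Diag}(x_1/c_1,\dots,x_n/c_n),\qquad L=AWA^\top,\qquad p=L^{-1}b,\qquad q=WA^\top p.
\]
The vectors $p$ and $q$ play the roles of electrical potentials and current, and $Aq=b$.\footnote{Deleting redundant rows of $A$ changes neither \eqref{lp} nor $q$, so the rank assumption loses nothing.} The dynamics is
\begin{equation}\label{dyn}
\dot x=q-x=W(A^\top p-c),\qquad x(0)=s\in\Omega.
\end{equation}
We do not assume that $As=b$.

\parag{Our Contributions.}
Our main contribution is a short proof of the next two theorems, which contain Theorems 1.1 and 1.2 of \cite{SV16}.

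\begin{theorem}[\bf Existence of Solution]\label{thm:exist}
For every $s\in\Omega$, the system \eqref{dyn} has exactly one solution $x:[0,\infty)\to\Omega$.
\end{theorem}

\begin{theorem}[\bf Convergence to an Optimal Solution]\label{thm:conv}
There is $\alpha>0$, depending only on $A,b,c$, with the following property. Given $s\in\Omega$, let $x^\infty$ be the optimal solution of \eqref{lp} that minimizes $\sum_i c_i\,(x_i\ln(x_i/s_i)-x_i)$. Then
\[
\|x(t)-x^\infty\|_\infty=O(e^{-\alpha t}),\qquad\text{and hence}\qquad |c^\top x(t)-\opt|=O(e^{-\alpha t}).
\]
The implied constants depend only on $A,b,c,s$.
\end{theorem}

\noindent
Neither proof uses integrality. For integer data one can ask for explicit constants in terms of $C_s=\sum_i c_i$ and of $\mdet$, the largest absolute value of a subdeterminant of $A$.

\begin{theorem}[\bf Explicit Rate]\label{thm:rate}
If $M^{-1}\leq s_i\leq M$ for all $i$, then for all $t\geq0$,
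\[
|c^\top x(t)-\opt|\leq R\,e^{-t/(\mdet C_s)},\qquad R=(n+1)M^2\mdet^2C_s\max(1,\|b\|_1).
\]
\end{theorem}

\noindent
Theorem 6.3 of the arXiv version of \cite{SV16} states such a bound with an exponentially large prefactor and with the exponent $\mdet^{-3}$. We do not recover that exponent, because it is incorrect. Example~\ref{ex:slow} shows that no exponent depending on $\mdet$ alone is valid, and that $1/(\mdet C_s)$ cannot be improved by more than a factor of $3$.

The same method gives Theorem 1.3 of \cite{SV16}, whose step count corresponds to the second term of the minimum below. (Its formal version, Theorem 7.1 there, assumes $\eps<1/2$.)

\begin{theorem}[\bf Discrete Physarum Dynamics]\label{thm:disc}
Assume $As=b$, $c^\top s\leq M\cdot\opt$, and $M^{-1}\leq s_i\leq M$ for all $i$. Let $0<\eps\leq1$ and $0<h\leq\eps/(6\mdet^2C_s^2)$. Then the iterates $x(0)=s$, $x(k+1)=(1-h)x(k)+hq(k)$ are positive and feasible, and $c^\top x(k)\leq(1+\eps)\opt$ whenever
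\[
k\geq\frac{3}{\eps h}\min\Big\{\ln(C_sM^3),\ \frac{\ln M}{\eps h}\Big\}.
\]
\end{theorem}

\parag{Related Work.}
The closest alternative to \cite{SV16} that we know of is the Lyapunov argument of Facca, Karrenbauer, Kolev and Mehlhorn \cite{FKKM20}, which also covers a non-uniform dynamics not treated here. It shows that limit points are optimal, but it gives no rate and relies on the main estimate of \cite{SV16} for $L^{-1}$. Ito et al.\ \cite{IJNT11} proved exponential convergence for transshipment problems. Bonifaci \cite{Bon17} used a relative entropy potential to bound the convergence time from a feasible start. For the discretization, Becker et al.\ \cite{BBKKM19} obtained a step size independent of $\eps$ and a step count logarithmic in $1/\eps$, which Theorem~\ref{thm:disc} does not provide. Their lower bound is a discrete counterpart of Example~\ref{ex:slow}.

From a feasible start, the trajectory is the path of entropy-regularized optima \cite{SV16}, and such paths are well understood. Cominetti and San Mart\'in \cite{CSM94} proved that they converge exponentially fast; see also \cite{ABB04,Wee18}. M\"uller, \c{C}ayc\i\ and Mont\'ufar \cite{MCM24} gave explicit rates of convergence to the entropy projection of the start, for polytopes in the simplex and a strictly feasible start.

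Our ingredients are known individually. The two conservation laws in Lemma~\ref{lem:key} occur in the proofs of \cite[Lemmas 6.5 and 6.6]{SV16}, the second for particular kernel vectors. The Pythagorean identity for relative entropy is classical \cite{Csi75,CT93}. Interpolating between the start and an optimum is a standard device for infeasible interior point methods \cite{Wri97}, and our use of a multiplier that is affine in time mirrors the asymptotic expansion in \cite{CSM94}. What we add is the observation that together they bound the trajectory by two explicit curves, and that this bound alone gives Theorems~\ref{thm:exist} and~\ref{thm:conv}.

\section{Technical Overview}

The only complicated object in \eqref{dyn} is $p$, and there are two ways to eliminate it. Multiplying by $A$ gives $A\dot x=b-Ax$. Multiplying by $g^\top W^{-1}$, where $Ag=0$, gives $\frac{d}{dt}\sum_ic_ig_i\ln x_i=-c^\top g$. Both equations integrate in closed form.

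It is easy to write down a curve obeying either one of the integrated laws. The first is obeyed by a curve $u(t)$ that moves straight from $s$ to any chosen feasible point. The second is obeyed by a family of curves $z(t)$ whose coordinates are exponentials. Since $x(t)$ obeys both, the three points form a right triangle for the relative entropy:
\[
\KL(u,x)+\KL(x,z)=\KL(u,z).
\]
The right-hand side does not involve $x$. It is bounded on bounded time intervals, which gives existence. If $u$ and $z$ are aimed at the same optimal point, it decays exponentially, which gives the rate and the limit together.

In \cite{SV16}, existence rests on a uniform estimate for $L^{-1}$ and a barrier function. The rate uses sensitivity analysis and a decomposition into vertices and rays. The limit uses the optimal partition of the variables, lower bounds on the surviving coordinates, and a perturbation analysis of $L$. Of these we keep only the optimal partition, in the form of strict complementarity.

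\parag{Organization of the Paper.}
Section~\ref{sec:prelim} recalls the standard facts we use. Sections~\ref{sec:key}, \ref{sec:exist} and~\ref{sec:limit} are the complete proof of Theorems~\ref{thm:exist} and~\ref{thm:conv}. The supplementary Theorems~\ref{thm:rate} and~\ref{thm:disc} are proved in Sections~\ref{sec:rate} and~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\parag{Notation.}
We write $a_i$ for the $i$-th column of $A$ and set $0\ln0=0$. Inequalities between vectors are coordinatewise.

\parag{Relative Entropy.}
For numbers $u\geq0$ and $x>0$ let $\varphi(u,x)=u\ln(u/x)-u+x$. Then
\begin{equation}\label{eq:scalar}
(\sqrt u-\sqrt x)^2\leq\varphi(u,x)\leq(u-x)^2/x.
\end{equation}
This is clear for $u=0$, and otherwise follows from $\ln\tau\leq\tau-1$ at $\tau=\sqrt{x/u}$ and $\tau=u/x$. For vectors let $\KL(u,x)=\sum_ic_i\varphi(u_i,x_i)\geq0$. Expanding the definition gives, for $u\geq0$ and $x,z\in\Omega$,
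\begin{equation}\label{eq:three}
\KL(u,x)+\KL(x,z)-\KL(u,z)=\sum_ic_i(x_i-u_i)\ln\frac{x_i}{z_i}.
\end{equation}

\parag{Two Textbook Facts.}

\begin{fact}[Maximal solutions \cite{Per01}]\label{fact:ode}
A $C^1$ vector field on an open set $\Omega$ has a unique maximal forward solution $x:[0,T)\to\Omega$ from each starting point. If $T<\infty$, this solution is not contained in any compact subset of $\Omega$.
\end{fact}

\begin{fact}[Strict complementarity \cite{GT56,Wri97}]\label{fact:gt}
There are an optimal solution $\bar x$ of \eqref{lp} and $\bar y\in\R^m$ such that $r=c-A^\top\bar y\geq0$ and, for each $i$, exactly one of $\bar x_i$ and $r_i$ is positive.
\end{fact}

\section{Physarum as an Entropy Projection}\label{sec:key}

The following lemma contains everything we need to know about solutions of \eqref{dyn}.

\begin{lemma}\label{lem:key}
Let $x:[0,T)\to\Omega$ solve \eqref{dyn}, let $v$ be feasible for \eqref{lp}, and let $y(t)\in\R^m$ be arbitrary. Define $u(t),z(t)\in\Omega$ by
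\[
u(t)=(1-e^{-t})v+e^{-t}s,\qquad z_i(t)=s_i\exp\Big(\frac{a_i^\top y(t)}{c_i}-t\Big).
\]
Then for every $t\in[0,T)$:
\begin{enumerate}
\item[(a)] $Ax(t)=Au(t)$;
\item[(b)] $\sum_ic_ig_i\ln(x_i(t)/s_i)=-t\,c^\top g$ for every $g\in\ker A$;
\item[(c)] $\KL(u(t),x(t))+\KL(x(t),z(t))=\KL(u(t),z(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Aq=Av=b$, both sides of (a) solve $\dot\beta=b-\beta$ with $\beta(0)=As$. The left side of (b) vanishes at $t=0$ and has derivative $g^\top(A^\top p-c)=-c^\top g$.

For (c), fix $t$. By its definition, $z(t)$ satisfies (b) in place of $x(t)$. Subtracting, we get $\sum_ic_ig_i\ln(x_i(t)/z_i(t))=0$ for all $g\in\ker A$. By (a) we may take $g=x(t)-u(t)$, so the right side of \eqref{eq:three} is zero.
\end{proof}

\begin{remark}
Parts (a) and (b) are the optimality conditions for minimizing $t\,c^\top x+\KL(x,s)$ subject to $Ax=b+e^{-t}(As-b)$. Thus the entropy barrier description of \cite[Theorem 4.2]{SV16} holds for infeasible starts too, with a moving right-hand side. We will not need this.
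\end{remark}

\section{Existence of Solution}\label{sec:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The matrix $L$ is positive definite on $\Omega$, so the vector field in \eqref{dyn} is smooth there. Let $x:[0,T)\to\Omega$ be the maximal solution and suppose $T<\infty$. Lemma~\ref{lem:key}(c), with any feasible $v$ and with $y=0$, gives
\[
\sum_ic_iu_i(t)\,\psi\Big(\frac{x_i(t)}{u_i(t)}\Big)=\KL(u(t),x(t))\leq\KL(u(t),e^{-t}s),\qquad\psi(\tau)=\tau-1-\ln\tau\geq0.
\]
On the closed interval $[0,T]$ the right side is continuous, and each $u_i$ is continuous and positive. Hence each $\psi(x_i(t)/u_i(t))$ is bounded on $[0,T)$. Since $\psi$ tends to infinity at both $0$ and $\infty$, the solution stays in a compact subset of $\Omega$. This contradicts Fact~\ref{fact:ode}.
\end{proof}

\section{Asymptotic Behavior of Physarum Trajectories}

\subsection{Convergence to a Limit}\label{sec:limit}
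We now choose $v$ and $y(t)$ so that $u(t)$ and $z(t)$ have the same limit.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $\bar x,\bar y,r$ from Fact~\ref{fact:gt} and let $J=\supp(\bar x)=\{j:r_j=0\}$. Fix $0<\alpha<1/2$ such that $2\alpha\leq r_i/c_i$ for all $i\notin J$. A feasible $x$ has cost $b^\top\bar y+r^\top x$, so the optimal solutions are exactly the feasible points supported in $J$.

The point $x^\infty$ is the minimizer of the continuous, strictly convex function $\KL(\cdot,s)$ on this compact convex set. We have $x^\infty_j>0$ for all $j\in J$, since otherwise the one-sided derivative of $\KL(\cdot,s)$ at $x^\infty$ towards $\bar x$ would be $-\infty$. The Lagrange multiplier rule for the linear constraints $\sum_{j\in J}x_ja_j=b$ therefore gives $y^0\in\R^m$ with
\begin{equation}\label{eq:lagr}
c_j\ln(x^\infty_j/s_j)=a_j^\top y^0\qquad\text{for all }j\in J.
\end{equation}

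Apply Lemma~\ref{lem:key} with $v=x^\infty$ and $y(t)=y^0+t\bar y$. Then
\[
u(t)=x^\infty+e^{-t}(s-x^\infty),\qquad z_i(t)=z_i(0)\,e^{-tr_i/c_i}.
\]
For $j\in J$, equation \eqref{eq:lagr} gives $z_j(t)=x_j^\infty>0$, so $\varphi(u_j,z_j)=O(e^{-2t})$ by \eqref{eq:scalar}. For $i\notin J$ we have $u_i(t)=s_ie^{-t}$, so $\ln(u_i/z_i)$ is an affine function of $t$ and
\[
\varphi(u_i,z_i)\leq u_i\ln(u_i/z_i)+z_i=O\big((1+t)e^{-t}+e^{-tr_i/c_i}\big).
\]
By \eqref{eq:scalar} and Lemma~\ref{lem:key}(c),
\[
\sum_ic_i\Big(\sqrt{x_i(t)}-\sqrt{u_i(t)}\Big)^2\leq\KL(u(t),x(t))\leq\KL(u(t),z(t))=O(e^{-2\alpha t}).
\]
As $u(t)$ is bounded, this gives $x(t)=u(t)+O(e^{-\alpha t})=x^\infty+O(e^{-\alpha t})$.
\end{proof}

\subsection{An Explicit Rate}\label{sec:rate}
From now on let $\Gamma=\mdet C_s\geq1$. Say that $g$ \emph{conforms} to $f$ if $g_if_i>0$ whenever $g_i\neq0$. Integrality enters through the classical circuit decomposition \cite{Roc69}.

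\begin{fact}\label{fact:circ}
Every $f\in\ker A$ is a sum of at most $n$ terms $\lambda g$, where $\lambda>0$ and $g\in\ker A$ is an integer vector that conforms to $f$ and has $\|g\|_\infty\leq\mdet$. In particular $\sum_ic_i|g_i|\leq\Gamma$, and $\lambda\leq|f_i|$ whenever $g_i\neq0$.
\end{fact}

\begin{proof}
If $f\neq0$, choose a nonzero $g\in\ker A$ of minimal support among those conforming to $f$. Every kernel vector supported in $\supp(g)$ is a multiple of $g$, since otherwise adding a suitable multiple of it to $g$ would shrink the support without reversing a sign. By Cramer's rule, $g$ can thus be scaled to an integer vector with $\|g\|_\infty\leq\mdet$. Subtract from $f$ the largest multiple of $g$ that reverses no sign, and induct on $|\supp(f)|$.
\end{proof}

The next proof adapts the argument of \cite[Lemma 6.6]{SV16}, with circuits in place of vertices and rays.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
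Apply Lemma~\ref{lem:key} with an optimal vertex $v$, and put $K=M\mdet\max(1,\|b\|_1)\geq1$. Cramer's rule gives $\|v\|_\infty\leq\mdet\|b\|_1$, so $v\leq Ks$ and $u(t)\leq Ks$. Fix $t$ and decompose $x-u\in\ker A$ by Fact~\ref{fact:circ}. We claim that every term $\lambda g$ with $c^\top g\neq0$ has $\lambda\leq KMe^{-t/\Gamma}$.

Suppose $c^\top g<0$. As $v$ is optimal, $g$ is not a feasible direction at $v$, so some $i$ has $g_i<0$ and $v_i=0$. Then $\lambda\leq u_i-x_i\leq e^{-t}s_i\leq Me^{-t}$.

Suppose $c^\top g>0$, so that $c^\top g\geq1$, and let $G=\sum_{i:\,g_i>0}c_ig_i\in[1,\Gamma]$. Where $g_i>0$ we have $x_i\geq\lambda$. Where $g_i<0$ we have $x_i\leq u_i\leq Ks_i$. Lemma~\ref{lem:key}(b) now proves the claim:
\[
G\ln\frac{\lambda}{KM}\leq\sum_ic_ig_i\ln\frac{x_i}{Ks_i}=-(t+\ln K)\,c^\top g\leq-t.
\]

Summing over the terms gives $|c^\top(x-u)|\leq n\Gamma KMe^{-t/\Gamma}$. Also $|c^\top u-\opt|=e^{-t}|c^\top(s-v)|\leq C_sKMe^{-t}$. The theorem follows, since $R=(n+1)\Gamma KM$.
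\end{proof}

\begin{example}\label{ex:slow}
For integers $N,\ell\geq1$ take
\[
A=(N,\ N+1),\qquad b=2N+1,\qquad c=(\ell N+1,\ \ell(N+1)+1)^\top,\qquad s=(1,1)^\top.
\]
Here $\mdet=N+1$ and $C_s\leq3c_1$. The kernel of $A$ is spanned by $g=(N+1,-N)^\top$, and $c^\top g=1$. So the optimal solution has first coordinate $0$, and a feasible $x$ has cost $\opt+x_1/\mdet$. The start is feasible, hence so is $x(t)$, and Lemma~\ref{lem:key}(b) reads
\[
\mdet c_1\ln x_1(t)-Nc_2\ln x_2(t)=-t.
\]
If $x_2(t)<1$, then $x_1(t)>1$ and the left side would be positive. Therefore $x_2(t)\geq1$, which gives $x_1(t)\geq e^{-t/(\mdet c_1)}$ and
\[
c^\top x(t)-\opt\geq\mdet^{-1}e^{-3t/(\mdet C_s)}.
\]
Letting $\ell\to\infty$ with $N$ fixed rules out every exponent that depends only on $\mdet$.
\end{example}

The exponent $\mdet^{-3}$ in \cite{SV16} arises at the end of the proof of Lemma 6.6, where a lower bound on the cost of a vertex is used although an upper bound is needed. With the upper bound, that argument gives $1/(\mdet^3C_s\|b\|_1)$ for $b\neq0$, which is at most the exponent in Theorem~\ref{thm:rate}.

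\section{Discretization}\label{sec:disc}

The discrete iterates satisfy Lemma~\ref{lem:key}(b) with a slightly perturbed cost on the right-hand side. To bound the perturbation we need our only estimate on $p$, a variant of \cite[Corollary 5.3]{SV16}.

\begin{lemma}\label{lem:p}
If $x\in\Omega$ and $Ax=b$, then $c^\top q\leq c^\top x$ and $\|A^\top p-c\|_\infty\leq\Gamma$.
\end{lemma}

\begin{proof}
Let $\sigma=A^\top p-c$, so that $\sigma^\top g=-c^\top g$ for $g\in\ker A$. The vector $f=q-x=W\sigma$ lies in $\ker A$ and has the same signs as $\sigma$. Hence $-c^\top f=\sigma^\top f\geq0$. If $\sigma_i\neq0$, the decomposition of $f$ from Fact~\ref{fact:circ} contains a $g$ with $g_i\neq0$. All products $\sigma_jg_j$ are nonnegative, so $|\sigma_i|\leq\sigma^\top g=-c^\top g\leq\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
One step multiplies $x_i$ by $1+\delta_i$, where $\delta_i=h(a_i^\top p-c_i)/c_i$. By Lemma~\ref{lem:p} and induction, $|\delta_i|\leq h\Gamma\leq1/6$, the iterates are positive and feasible, and their cost does not increase. This settles the case $M\leq1+\eps$. Otherwise $\ln M\geq\eps/2$, so $\ln C_s\leq1/(6h)\leq\ln M/(3\eps h)$. Also $3\ln M\leq\ln M/(2\eps h)$. The minimum in the theorem therefore equals $\Lambda=\ln(C_sM^3)>0$.

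Let $t=kh\geq3\Lambda/\eps$ and $x=x(k)$. Summing the inequalities $\delta_i-\delta_i^2\leq\ln(1+\delta_i)\leq\delta_i$ over the first $k$ steps gives, with $y=h\sum_{l<k}p(l)$,
\[
c_i\ln(x_i/s_i)=a_i^\top y-t\tilde c_i,\qquad\text{where}\quad c_i\leq\tilde c_i\leq(1+h\Gamma^2)c_i\leq(1+\eps/6)c_i.
\]
Let $v$ be optimal and apply \eqref{eq:three} with $u=v$ and $z=s/M$. Since $A(x-v)=0$, the terms containing $y$ cancel and we get
\[
(t\tilde c-c\ln M)^\top(x-v)\leq\KL(v,z)\leq\Lambda\cdot\opt.
\]
The last step uses $c^\top z\leq\opt$, $z_i\geq M^{-2}$ and $v_i\leq\opt\leq c^\top s\leq C_sM$. By the bounds on $\tilde c$,
\[
(t-\ln M)(c^\top x-\opt)\leq\Big(\frac{t\eps}{6}+\Lambda\Big)\opt\leq\frac{t\eps}{2}\,\opt.
\]
Since $\ln M\leq\Lambda\leq t/2$, we conclude that $c^\top x-\opt\leq\eps\cdot\opt$.
\end{proof}

\end{document}
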